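# The Price of a Large Dual Class: Minimax Rates for Offline Reinforcement Learning in Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the statistical cost of offline reinforcement learning in confounded POMDPs depends on dimension, under the bridge-function assumptions of Lu, Min, Wang and Yang. Their algorithm `P3O` uses a bridge class, a dual class and a policy class, of dimensions $d_B$, $d_G$ and $d_\Pi$. Its sample complexity bound is linear in each. We show that the effective dimension is
$$D=k+k^{1/4}d_G^{3/4},\qquad k=d_B+d_\Pi .$$
For arbitrary bounded features, a new pessimistic algorithm has suboptimality $\tilde{\mathcal O}(HM\sqrt{CD/n})$. Here $H$ is the horizon, $M$ bounds the value bridges, $C$ is the partial coverage coefficient, and $n$ is the number of trajectories. When $d_\Pi\le d_B\le d_G$, we prove a lower bound that matches in every parameter up to logarithms, using only two policies. Further lower bounds show that the dimension exponents are optimal in the other regimes, and that no such saving exists for general nonlinear dual classes.

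## 1 Introduction

Offline reinforcement learning seeks a good policy from logged episodes. In a partially observable Markov decision process (POMDP), the logging agent may have acted on a state that was never recorded, and the data are then confounded.

Lu, Min, Wang and Yang (2023) proposed `P3O` for this problem. It expresses the value of a policy through bridge functions, tests candidate bridge functions against a dual class, and selects the policy with the best pessimistic value. When all classes are linear with a common dimension $d$, its suboptimality is $\tilde{\mathcal O}(\sqrt{H^3d/n})$. No lower bound accompanies this guarantee.

The classes need not have the same size. The bridge class only has to contain the true bridge functions. The dual class has to contain the conditional residual of every candidate under every policy, so it can be far larger. Must a learner pay for all of it? And if there are only two policies, must it pay for either dimension?

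We answer both questions. The dual dimension enters with exponent exactly $3/4$, and choosing between two policies already incurs this cost. Table 1 summarizes the results.

| Result | Bound | Effective dimension $D$ |
|---|---|---|
| `P3O`, dimensions tracked separately | upper | $H(d_B+d_\Pi)+d_G$ |
| Theorem 4.2 | upper | $k+k^{1/4}d_G^{3/4}$, with $k=d_B+d_\Pi$ |
| Theorem 4.3(i): two policies, $d_G\ge d_B$ | lower | $d_B^{1/4}d_G^{3/4}$ |
| Theorem 4.3(ii): two policies, $d_G\gtrsim J\log 2H$ | lower | $d_B^{1-1/J}$, for any fixed $J$ |
| Theorem 4.4: $M=1$ | lower | $d_\Pi+d_\Pi^{1/4}d_G^{3/4}$ |
| Proposition 4.5: nonlinear dual class | lower | metric entropy of the dual class |

*Table 1. Each entry corresponds to suboptimality $HM\sqrt{CD/n}$, up to logarithms. The `P3O` bound has a further factor bounding the dual functions, which Theorem 4.2 also removes.*

### 1.1 Overview of Techniques

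**A confidence region with a cross-fold constraint.** The minimax loss of `P3O` has a noise floor of order $d_G/n$. We add a constraint on the inner product of moment vectors from two independent folds, which has no such floor. The difficulty is that wrong candidates must be rejected with failure probability $e^{-k}$, although single observations can have constant leverage. A direct use of Bernstein's inequality loses a power of $k$. We instead condition on acceptance and bound the dependence this creates between the folds.

**Networks of hidden switches.** A *switch* is a piece of the data distribution with two modes that are hard to tell apart. In one mode it transmits a weight bridge, and in the other it absorbs a value bridge. We wire switches into paths whose parity determines the better policy. This yields POMDPs in which both bridges exist exactly, while the joint law of all recorded variables hides the parity.

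### 1.2 Related Works

**Confounded POMDPs.** Evaluation by proxy variables was developed by Tennenholtz et al. (2020), Shi et al. (2022), and Bennett and Kallus (2024). After Lu et al. (2023), Hong et al. (2024) gave a model-based pessimistic method, Kuang et al. (2025) proved tabular evaluation bounds under rank conditions, and Venkatesh and Malikopoulos (2026) studied cross-fitted bridge estimation. We know of no matching lower bound in this model. The lower bounds of Hu and Wager (2023), Zhang and Jiang (2025), and Jajoo (2026) concern unconfounded data and are driven by long histories.

**Many instruments.** Removing bias by a cross-sample product is the jackknife idea of Angrist et al. (1999). With leverage bounded away from one, it gives a square-root dependence on the number of instruments (Mikusheva and Sun, 2022). The loss closest to ours is the two-fold product loss of Bibaut et al. (2024), for instrument cells of equal size. Wang et al. (2025) treat many weak treatment proxies asymptotically. The assumptions of Lu et al. allow arbitrary leverage, and this changes the exponent.

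**Distribution testing.** The exponent $3/4$ appears in testing closeness of two discrete distributions in Hellinger distance (Diakonikolas and Kane, 2016; Daskalakis et al., 2018). Our first switch uses the heavy and light cells of that literature. Diakonikolas et al. (2021) study discrete testing at very small error probabilities. We also use Poisson moment matching (Wu and Yang, 2016), the parity construction of Sahai and Vadhan (2003), and conditioning arguments in the style of Csiszár (1984) and Marton (1986).

## 2 Preliminaries

**Notations.** We write $c,c_0$ for positive universal constants, where $c$ may change between occurrences. The point mass at $x$ is $\delta_x$, and $\|\cdot\|$ is the Euclidean norm. Expectations of episode variables are under the behavior policy unless marked otherwise.

### 2.1 Episodic POMDP and Confounded Dataset

An episode starts with a latent state $S_1$ and a prior observation $O_0$, which is independent of the rest of the episode given $S_1$. At step $h\in[H]$, the state $S_h$ emits an observation $O_h$. An action $A_h$ from a finite set gives a reward $R_h=R_h(S_h,A_h)\in[0,1]$, and $S_{h+1}$ is drawn given $(S_h,A_h)$.

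The dataset contains $n$ independent episodes of an unknown behavior policy $\pi_h^b(\cdot\mid S_h)$, with the states deleted.

### 2.2 Learning Objective

A target policy has the form $\pi_h(\cdot\mid O_h,\Gamma_{h-1})$. The window $\Gamma_{h-1}$ of recent observation–action pairs may be empty (a *reactive* policy), of fixed length, or the full history. Let $J(\pi)=\mathbb E_\pi\sum_hR_h$, and let $\pi^\star$ maximize $J$ over a given class $\Pi$. The learner outputs $\hat\pi\in\Pi$ and incurs $\mathrm{SubOpt}(\hat\pi)=J(\pi^\star)-J(\hat\pi)$.

## 3 Algorithm

### 3.1 Policy Value Identification

As in Lu et al. (2023), let $W_h=O_h$ and let $Z_h$ be the last observation before the window. Thus $Z_h=O_{h-1}$ for reactive policies. Define
$$\varsigma_h^\pi(b,b')=b(A_h,W_h)-\pi_h(A_h\mid O_h,\Gamma_{h-1})\Big(R_h+\sum_ab'(a,W_{h+1})\Big),$$
$$\ell_h^\pi(b,b')=\mathbb E[\varsigma_h^\pi(b,b')\mid A_h,Z_h],\qquad \mathcal L_h^\pi(b,b')=\mathbb E[\ell_h^\pi(b,b')^2].$$
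At step $H$ we always take $b'=0$.

**Assumption 3.1 (Bridge functions).** Every $\pi\in\Pi$ has value bridges $b_h^\pi$ and weight bridges $q_h^\pi$ such that, almost surely,
$$\ell_h^\pi(b_h^\pi,b_{h+1}^\pi)=0,\qquad \mathbb E[q_h^\pi(A_h,Z_h)\mid A_h,S_h,\Gamma_{h-1}]=\frac{\mu_h^\pi(S_h,\Gamma_{h-1})}{\pi_h^b(A_h\mid S_h)}.$$
Here $\mu_h^\pi$ is the density of $(S_h,\Gamma_{h-1})$ under $\pi$ relative to $\pi^b$.

Put $C^\pi=\max_h\mathbb E[(q_h^\pi)^2]$ and $F(\mathbf b)=\mathbb E\sum_ab_1(a,W_1)$. We use the identification theorem and the suboptimality decomposition of Lu et al.

**Lemma 3.2 (Lu et al., 2023).** Under Assumption 3.1, $J(\pi)=F(\mathbf b^\pi)$. Moreover, for every bounded $\mathbf b=(b_1,\dots,b_H)$,
$$J(\pi)-F(\mathbf b)\le\sum_{h=1}^H\sqrt{C^\pi\,\mathcal L_h^\pi(b_h,b_{h+1})}.$$

### 3.2 Policy Evaluation via Split Confidence Regions

The learner is given bounded features $\phi(a,w)\in\mathbb R^{d_B}$ and $\nu(a,z)\in\mathbb R^{d_G}$, a number $M\ge1$, and a class
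$$\mathbb B\subseteq\mathbb B_M:=\Big\{b=\langle\phi,\theta\rangle:\ |b(a,w)|\le M,\ \Big|\sum_{a'}b(a',w)\Big|\le M\text{ for all }a,w\Big\}.$$
Let $d_\Pi\ge1$ bound, for every $h$, the logarithm of the $1/n$-covering number of $\{\pi_h:\pi\in\Pi\}$ in the supremum norm. For the $d$-dimensional softmax class of Lu et al., $d_\Pi=\tilde{\mathcal O}(d)$.

We first normalize $\nu$, after restricting to its span. By Kiefer and Wolfowitz (1960), a compact spanning set in $\mathbb R^d$ supports a probability measure whose second moment matrix $\Sigma$ satisfies $x^\top\Sigma^{-1}x\le d$ on the set. Apply this to the closure of the range of $\nu$, and replace $\nu$ by $\Sigma^{-1/2}\nu$. Then
$$\|\nu(a,z)\|^2\le d_G,\qquad \|\omega\|\le\sup_{a,z}|\langle\nu(a,z),\omega\rangle|\quad\text{for all }\omega.\tag{3.1}$$

Take three disjoint folds $I_0,I_1,I_2$ of $m=\lfloor n/3\rfloor$ trajectories. For $\delta\in(0,1)$, set
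$$k=2d_B\log(1+2n)+d_\Pi+\log\frac{12H}\delta,\qquad s=4(d_G+k),$$
$$\iota=\log\frac{12Hd_G}\delta,\qquad\gamma=10d_G\iota.$$
At step $h$, write $\nu_i$ and $\varsigma_i$ for the values of $\nu(A_h,Z_h)$ and $\varsigma_h^\pi(b_h,b_{h+1})$ on trajectory $i$. Define
$$V=3\Big(\gamma I+\sum_{i\in I_0}\nu_i\nu_i^\top\Big),\qquad G_j=\frac1{3M}\sum_{i\in I_j}\varsigma_iV^{-1/2}\nu_i\quad(j=1,2).$$
The confidence region $\mathrm{CR}^\pi$ consists of all $\mathbf b\in\mathbb B^H$ such that, at every step,
$$\|G_1\|^2\le s,\qquad\|G_2\|^2\le s,\qquad\langle G_1,G_2\rangle\le2\sqrt{ks}.\tag{3.2}$$
The first two constraints are ridge versions of the `P3O` constraint. The gain comes from the third.

### 3.3 Policy Optimization

Let $\hat F$ be the empirical version of $F$. The algorithm `Split-P3O` returns
$$\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi}\hat J(\pi),\qquad\hat J(\pi)=\inf_{\mathbf b\in\mathrm{CR}^\pi}\hat F(\mathbf b).$$
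A maximizer up to $1/n$ suffices. We make no claim of computational efficiency.

## 4 Theoretical Results

**Assumption 4.1 (Coverage, realizability and completeness).**

(a) $C^{\pi^\star}\le C$, where $C\ge1$.

(b) $b_h^\pi\in\mathbb B$ for all $h$ and all $\pi\in\Pi$.

(c) For all $h$, $\pi\in\Pi$ and $b,b'\in\mathbb B$, we have $\ell_h^\pi(b,b')=\langle\nu,\omega\rangle$ almost surely, for some $\omega$ with $\sup_{a,z}|\langle\nu(a,z),\omega\rangle|\le3M$.

This is the well-specified linear setting of Lu et al., with three clarifications.

- The bound on the individual values $b(a,w)$ is used in their proofs, and we make it explicit.
- The bound in (c) is automatic on the support of the data. Elsewhere it follows from their bound $M_{\mathbb G}$ on the dual class, after replacing $M$ by $\max\{M,M_{\mathbb G}\}$.
- They also assume *closure*: every $b'\in\mathbb B$ has a $b\in\mathbb B$ with $\ell_h^\pi(b,b')=0$. Our upper bound does not need closure, and all our hard instances satisfy it.

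Write $D(x)=x+x^{1/4}d_G^{3/4}$.

**Theorem 4.2 (Suboptimality).** Under Assumptions 3.1 and 4.1, for $n\ge3$, with probability at least $1-\delta$, `Split-P3O` satisfies
$$\mathrm{SubOpt}(\hat\pi)\le c\,\iota^{1/4}HM\sqrt{C\,D(k)/n}.$$

The saving of $\sqrt H$ over Lu et al. comes simply from covering each step separately. The saving in $d_G$ uses the new constraint.

For the lower bounds, a *problem* specifies the spaces, the features, $\mathbb B$ and $\Pi$, with parameters at most $(d_B,d_G,d_\Pi,M)$. Its risk is $\inf_{\hat\pi}\sup\mathbb E\,\mathrm{SubOpt}(\hat\pi)$, where the supremum is over POMDPs and behavior policies satisfying Assumptions 3.1 and 4.1. Let $\mathfrak R_n$ be the supremum of the risk over all problems. All lower bounds assume $C\ge20$.

**Theorem 4.3 (Lower bounds with two policies).** Let $d_B\ge c_0\log2H$ and $n\ge c_0H^2M^2C(d_B+d_G)$.

(i) If $d_G\ge d_B$, then
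$$\mathfrak R_n\ge\frac{c\,HM}{\log(Hd_B)}\sqrt{\frac{C\,d_B^{1/4}d_G^{3/4}}n}.$$

(ii) For every integer $J\ge1$ there is $c_J>0$ such that, if $d_G\ge c_0J\log2H$, then
$$\mathfrak R_n\ge\frac{c_J\,HM}{\log2H}\sqrt{\frac{C\,d_B^{1-1/J}}n}.$$

The hard instances are finite and have two actions. The class $\Pi$ consists of the two constant policies, and all behavior probabilities lie in $[1/3,2/3]$. Both policies have the same weight bridges, so uniform coverage would not help.

**Theorem 4.4 (Lower bound for large policy classes).** If $d_B,d_G\ge c_0$ and $n\ge c_0H^2C(d_G+d_\Pi)$, then $\mathfrak R_n\ge cH\sqrt{C\,D(d_\Pi)/n}$.

In the range of Theorem 4.3, with $d_\Pi\le d_B\le d_G$, we therefore have
$$\mathfrak R_n=\tilde\Theta\Big(HM\sqrt{C/n}\;d_B^{1/8}d_G^{3/8}\Big).$$
For a common dimension $d$, this is $\tilde\Theta(HM\sqrt{Cd/n})$.

### 4.1 Case Study: Nonlinear Dual Classes

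Lu et al. also allow general star-shaped dual classes, with a bound that scales as the square root of their complexity. That dependence cannot be improved.

**Proposition 4.5.** Let $r\ge6$ be an integer, $L=\lceil\log_24H\rceil$ and $n\ge c_0H^2M^2Cr$. There is a family of instances with two policies and $d_B=O(L)$ such that:

- all conditional residuals lie in a known union of $2^{2Lr}$ subspaces of dimension $O(L)$;
- every learner has worst-case expected suboptimality at least $cHM\sqrt{Cr/(Ln)}$.

The functions in this union that are bounded by $3M$ form a symmetric, star-shaped class of metric entropy $\tilde{\mathcal O}(r)$.

## 5 Proof Sketches

We derive the results from four lemmas, which are proved in full in Appendices A–C. Theorem 4.4 is proved in Appendix D.

### 5.1 Upper Bound

**Lemma 5.1 (Acceptance bounds the mean).** Let $u_1,\dots,u_m,u_1',\dots,u_m'$ be independent copies of a bounded random vector $u$ with $m\mathbb E[uu^\top]\preceq I$. Put $G=\sum_iu_i$ and $G'=\sum_iu_i'$. For $s,t,k\ge0$, suppose that the event
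$$\sum_iu_iu_i^\top\preceq I,\quad\sum_iu_i'u_i'^\top\preceq I,\quad\|G\|^2\le s,\quad\|G'\|^2\le s,\quad\langle G,G'\rangle\le t$$
has probability at least $e^{-k}$. Then $\|m\mathbb Eu\|\le\sqrt{t+2\sqrt{ks}}+\sqrt{2k}$.

**Lemma 5.2 (Validity and accuracy).** With probability at least $1-\delta$, for all $\pi\in\Pi$:

(a) $\mathbf b^\pi\in\mathrm{CR}^\pi$;

(b) $\mathcal L_h^\pi(b_h,b_{h+1})\le c\sqrt\iota\,M^2D(k)/n$ for all $\mathbf b\in\mathrm{CR}^\pi$ and all $h$;

(c) $e_n:=\sup_{\mathbf b\in\mathbb B^H}|\hat F(\mathbf b)-F(\mathbf b)|\le cM\sqrt{k/n}$.

*Proof of Theorem 4.2.* By (a), (c) and the choice of $\hat\pi$,
$$J(\hat\pi)=F(\mathbf b^{\hat\pi})\ge\hat J(\hat\pi)-e_n\ge\hat J(\pi^\star)-e_n\ge\inf_{\mathbf b\in\mathrm{CR}^{\pi^\star}}F(\mathbf b)-2e_n.$$
Now apply Lemma 3.2 to $\pi^\star$ and use (b). ∎

### 5.2 Lower Bounds

**Definition 5.3 (Switch).** Take $d_1$ *cells* $z$. Take *symbols* $x$ consisting of two *ports* $+,-$ and $d_2$ *private* symbols. A switch of conductance $g$ and mass $m_0\ge1$ is a pair of priors, *on* and *off*, on nonnegative arrays $\lambda(z,x)$ with sum at most $m_0$, satisfying three conditions.

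1. Under *on*, there is almost surely a function $q$ with
$$\sum_zq(z)\lambda(z,\cdot)=\delta_+-\delta_-,\qquad\sum_{z,x}q(z)^2\lambda(z,x)\le1/g.$$
We call the last sum the *energy*.
2. Under *off*, there is almost surely a function $\beta$ with $|\beta|\le1$, $\beta(\pm)=\pm1$, and $\sum_x\lambda(z,x)\beta(x)=0$ for all $z$.
3. Draw $\lambda$, and then independent counts $\mathrm{Poisson}(\lambda(z,x))$. The laws of the counts under the two priors are within total variation $1/4$.

**Lemma 5.4 (Three switches).** For integers $d\ge100$, $J\ge1$ and $r\ge6$, there are switches with the following parameters, where $c_J\in(0,1]$ depends only on $J$.

| | $d_1$ | $d_2$ | $m_0$ | $g$ |
|---|---|---|---|---|
| (a) | $d$ | $0$ | $2d$ | $d^{3/4}/80$ |
| (b) | $2J+2$ | $d$ | $2d$ | $c_Jd^{1-1/J}$ |
| (c) | $2^r$ | $0$ | $r$ | $r/400$ |

In (c), the cells form $\mathbb F_2^r$, and $\lambda(z,\cdot)$ depends on $z$ through at most one parity.

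**Lemma 5.5 (From switches to POMDPs).** Fix a switch and integers $K\ge1$ and $L\ge\log_2(4HK)$. Let $n\ge700H^2M^2CKg+4HKLm_0$. There is a problem with two policies, $d_B\le12KL(1+d_2)$ and $d_G\le14KLd_1$, whose risk is at least
$$\frac{HM}{80}\sqrt{\frac{CKg}{Ln}}.$$

*Proof of Theorem 4.3.* For (i), use switch (a) with
$$L=\lceil\log_2(4Hd_B)\rceil,\qquad K=\lfloor d_B/(1400L)\rfloor,\qquad d=\lfloor d_G/(14KL)\rfloor.$$
For large $c_0$ we have $K\ge1$. Also $d\ge\lfloor100d_G/d_B\rfloor$, so $Kg/L\ge c\,d_B^{1/4}d_G^{3/4}/L^2$.

For (ii), use switch (b) with $K=1$, $L=\lceil\log_24H\rceil$ and $d=\lfloor d_B/(24L)\rfloor$.

In both cases the dimension bounds hold, and $Kg$ and $KLm_0$ are at most $d_B+d_G$. So Lemma 5.5 applies. ∎

*Proof of Proposition 4.5.* Use switch (c) with $K=1$. Each step of the construction in Appendix C has five fixed cells and $2L$ switches. For each action, the conditional residual on a switch is a combination of the constant function and one parity. Choosing the $2L$ parities gives a subspace of dimension at most $8L+10$. Lemma 5.5 gives the bound. ∎

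## 6 Conclusion

For general function classes, `P3O` has the right dependence on dual complexity. For linear classes, the optimal exponent of the dual dimension is $3/4$, and the optimal dependence on the horizon is linear at fixed $M$.

Beyond logarithmic factors, three gaps remain. When $d_G<d_B$, our two-policy bound loses a factor $d_B^{1/J}$ in the effective dimension. When $d_\Pi\gg d_B$, our bounds match only for bounded $M$. Finally, the lower bounds require the stated minimum sample sizes and dimensions.

## Appendix A: Proofs for the Upper Bound

### A.1 Proof of Lemma 5.1

For probability measures $\alpha,\beta$, the Cauchy–Schwarz inequality and the bound $\int(\sqrt{d\alpha}-\sqrt{d\beta})^2\le\mathrm{KL}(\alpha\|\beta)$ give
$$(\mathbb E_\alpha f-\mathbb E_\beta f)^2\le2(\mathbb E_\alpha f^2+\mathbb E_\beta f^2)\,\mathrm{KL}(\alpha\|\beta).\tag{A.1}$$

Let $P$ be the law of $u$, and let $Q$ be the law of the $2m$ vectors given the event. The event is invariant under permuting a fold and under swapping the folds. Hence all marginals of $Q$ equal a single law $\bar P$. Let $\bar u$ be its mean. Averaging the first constraint gives $m\mathbb E_{\bar P}[uu^\top]\preceq I$.

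By the chain rule and symmetry,
$$\begin{aligned}k\ge\mathrm{KL}(Q\|P^{2m})&=\mathrm{KL}(Q\|\bar P^{2m})+2m\,\mathrm{KL}(\bar P\|P)\\&\ge m\,I_Q(u_1';G)+2m\,\mathrm{KL}(\bar P\|P).\end{aligned}$$

Apply (A.1) with $f=\langle G,u_1'\rangle$, where $\alpha$ is the joint law of $(G,u_1')$ under $Q$ and $\beta$ is the product of its marginals. Then
$$\mathbb E_\alpha f=\tfrac1m\mathbb E_Q\langle G,G'\rangle\le t/m,\qquad\mathbb E_\beta f=m\|\bar u\|^2,$$
$$\mathbb E_\alpha f^2=\tfrac1m\mathbb E_Q\sum_i\langle G,u_i'\rangle^2\le s/m,\qquad\mathbb E_\beta f^2\le s/m.$$
Since $\mathrm{KL}(\alpha\|\beta)\le k/m$, we obtain $\|m\bar u\|^2\le t+2\sqrt{ks}$.

Next apply (A.1) to $\bar P$, $P$ and $f=\langle\theta,u\rangle$, for a unit vector $\theta$. Both second moments are at most $1/m$, and the divergence is at most $k/(2m)$. Thus $m\|\bar u-\mathbb Eu\|\le\sqrt{2k}$. The triangle inequality completes the proof. ∎

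### A.2 Proof of Lemma 5.2

**The design event.** Fix $h$. Let $\Sigma=m\mathbb E[\nu\nu^\top]$ and $\Sigma_j=\sum_{i\in I_j}\nu_i\nu_i^\top$. The matrix
$$(\Sigma+\gamma I)^{-1/2}(\Sigma_j-\Sigma)(\Sigma+\gamma I)^{-1/2}$$
is a sum of independent centered terms. By (3.1), their norms and the norm of their total variance are at most $d_G/\gamma$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $1/2$ with probability at most $2d_G\exp(-3\gamma/(28d_G))$.

So, with probability at least $1-\delta/2$, at all steps,
$$\Sigma,\ \Sigma_1,\ \Sigma_2\preceq V\preceq\tfrac92(\Sigma+\gamma I).\tag{A.2}$$

**Discretization.** Let $\mathcal F_h$ be the set of functions $f=\varsigma_h^\pi(b,b')/(3M)$, so $|f|\le1$. The set $\mathbb B_M$ is a ball of radius $M$ in a normed space of dimension at most $d_B$. It therefore has an $M/n$-cover of size $(1+2n)^{d_B}$.

Covering $b$, $b'$ and $\pi_h$ partitions $\mathcal F_h$ into at most $N=(1+2n)^{2d_B}e^{d_\Pi}$ pieces. Each has diameter at most $8/(3n)\le1/m$ in the supremum norm. Note that $Ne^{-k}=\delta/(12H)$.

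Under (A.2), $\|\sum_{i\in I_j}x_iV^{-1/2}\nu_i\|\le\|x\|$ for all $x\in\mathbb R^m$. Hence $\|G_j\|\le\sqrt m$, and $G_j$ varies by at most $1/\sqrt m$ on a piece. Each statistic in (3.2) thus varies by at most $2$ on a piece.

**Part (a).** From each piece that contains one, choose an $f$ with $\mathbb E[f\mid A_h,Z_h]=0$. Condition on $(A_h,Z_h)$ in all trajectories, and suppose (A.2) holds at step $h$.

The vectors $G_1,G_2$ are then independent. Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,G_j\rangle}\le e^{\|\theta\|^2/2}$. Averaging over $\theta\sim N(0,I/2)$ gives $\mathbb Ee^{\|G_j\|^2/4}\le2^{d_G/2}$. Use Markov's inequality for the two norms, and the sub-Gaussian bound for $G_2$ given $G_1$. Except with probability $3e^{-k}$,
$$\|G_1\|^2,\ \|G_2\|^2\le2d_G+4k\le s-2,\qquad\langle G_1,G_2\rangle\le\sqrt{2ks}\le2\sqrt{ks}-2.$$
The last inequality uses $ks\ge24$. A union bound over pieces and steps proves (a), with additional failure probability $\delta/4$.

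**Part (b).** Condition on fold $I_0$ and suppose $\Sigma\preceq V$. Put $u_f=fV^{-1/2}\nu$, so that $m\mathbb E[u_fu_f^\top]\preceq I$. Call $f$ *bad* if
$$\|m\mathbb Eu_f\|>\rho:=4(ks)^{1/4}.$$
Choose one bad function from each piece that contains one.

Suppose (A.2) holds and some bad function satisfies (3.2). Its representative then satisfies the event of Lemma 5.1, with thresholds $s+2$ and $2\sqrt{ks}+2$. Since $ks\ge24$ and $s\ge\max\{12,4k\}$, the bound in that lemma is at most $(\sqrt5+1)(ks)^{1/4}<\rho$. So the event has probability less than $e^{-k}$. With additional failure probability $\delta/12$, no bad function is accepted at any step.

Now let $f$ be accepted. By completeness and (3.1), $\mathbb E[f\mid A_h,Z_h]=\langle\nu,\omega\rangle$ with $\|\omega\|\le1$. Put $y=\omega^\top\Sigma\omega=m\mathcal L_h^\pi/(9M^2)$. Since $m\mathbb Eu_f=V^{-1/2}\Sigma\omega$,
$$y=\langle V^{1/2}\omega,\,m\mathbb Eu_f\rangle\le\rho\sqrt{\tfrac92(y+\gamma)}.$$
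It follows that
$$y\le9\rho^2+3\rho\sqrt\gamma\le c\sqrt\iota\,\big(k+\sqrt{kd_G}+k^{1/4}d_G^{3/4}\big).$$
As $\sqrt{kd_G}\le D(k)$, this proves (b).

**Part (c).** Hoeffding's inequality on the cover of $\mathbb B_M$ gives $e_n\le M\sqrt{2k/n}+2M/n$, except with probability $2Ne^{-k}\le\delta/6$. The four failure probabilities sum to $\delta$. ∎

## Appendix B: Proof of Lemma 5.4

### B.1 Many Cells

Let $0<\epsilon\le1/2$. Draw the $d$ rows $(\lambda(z,+),\lambda(z,-))$ independently. With probability $1/2$ a row is $(1,1)$. Otherwise it is $(\epsilon,\epsilon)$ under *off*, and uniform on $\{(2\epsilon,0),(0,2\epsilon)\}$ under *on*. Condition 2 is immediate.

The two laws of the counts in a row agree on outcomes with total count $l\le1$. On each of the $l+1$ outcomes with total $l\ge2$, they differ by at most $(2\epsilon)^l/(2\,l!)$, while the *off* probability is at least $e^{-2}/(2\,l!)$. Bounding KL by $\chi^2$ in each row gives
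$$\mathrm{KL}(\text{on}\|\text{off})\le\frac{de^2}2\sum_{l\ge2}\frac{(l+1)(2\epsilon)^{2l}}{l!}\le145\,d\epsilon^4.\tag{B.1}$$

Let $N_+$ and $N_-$ count the rows $(2\epsilon,0)$ and $(0,2\epsilon)$. Condition the *on* prior on $N_\pm\ge d/8$. By Hoeffding's inequality, this event fails with probability at most $2e^{-d/32}\le1/8$.

Set $q=\pm1/(2\epsilon N_\pm)$ on these rows and $q=0$ elsewhere. Condition 1 holds with $g=\epsilon d/8$. Finally take $\epsilon=d^{-1/4}/10$. By (B.1) and Pinsker's inequality, the total variation is at most $1/8$ before conditioning, and so at most $1/4$ after it. ∎

### B.2 Many Private Symbols

Implicit constants in this subsection depend only on $J$. The cells are $0$, $*$ and $(j,\pm)$ for $1\le j\le J$. For a small $\eta>0$, define weights
$$\omega_0=1,\qquad\omega_*=0,\qquad\omega_{j,\pm}=\pm\eta^{1-j}.$$
A private symbol is described by its column $x$ of intensities. Let $x^0=\eta^2e_0$. We build two nearly indistinguishable column laws. One is supported on the hyperplane $\langle\omega,x\rangle=0$, and the other gives constant probability to $x^0$.

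**One stage.** Say that a nonnegative column $x$ has *stage* $j$ if:

- $x_0=\eta^2$;
- its coordinates $(i,\pm)$ with $i<j$ are at most $\eta$, and its remaining coordinates vanish;
- $|\langle\omega,x\rangle|\le\eta^{3-j}$.

The column $x^0$ has stage 1. For $x$ of stage $j\le J$, choose $e\in\{e_{j,+},e_{j,-}\}$ and $t\in[0,\eta^2]$ with $\langle\omega,x+te\rangle=0$.

Let $t_i=i\eta/(2J)$ for $0\le i\le2J$. Each $x+t_ie$ has stage $j+1$, because $|\langle\omega,x+t_ie\rangle|=\eta^{1-j}|t_i-t|\le\eta^{2-j}$.

Let $l_i$ be the Lagrange polynomials for the nodes $t_i$, and put $c_i=l_i(0)-2l_i(t)+l_i(2t)$. Then $|c_i|\le t^2\sup_{[0,\eta]}|l_i''|=O(\eta^2)$. Write $c_i^\pm$ for the positive and negative parts of $c_i$. Interpolation along the line $x+\mathbb Re$ shows that
$$\delta_x+\Big(\delta_{x+2te}+\sum_ic_i^-\delta_{x+t_ie}\Big)\ \equiv\ 2\delta_{x+te}+\sum_ic_i^+\delta_{x+t_ie},\tag{B.2}$$
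where $\equiv$ means equality of all moments of total degree at most $2J$.

**Iteration.** Start from $\rho_1=\delta_{x^0}$. Integrating (B.2) against $\rho_j$ gives $\rho_j+\psi_j\equiv\alpha_j+\rho_{j+1}$, with the four nonnegative measures in the order displayed. The measure $\alpha_j$ is supported on the hyperplane. Both $\rho_j$ and $\alpha_j$ have mass $O(\eta^{2j-2})$. Summing over $j$ gives
$$\rho_1+\sum_{j\le J}\psi_j\ \equiv\ \sum_{j\le J}\alpha_j+\rho_{J+1}.$$
The common mass is $2+O(\eta^2)\le3$. Normalize the left side to obtain the *off* column law. On the right side, move the mass of $\rho_{J+1}$ to the zero column and normalize to obtain the *on* column law.

Draw $d$ independent private columns. In both modes, set
$$\lambda(0,+)=\lambda(*,+)=\lambda(*,-)=a:=d\eta^2/6,$$
and set all other port entries to zero.

**Indistinguishability.** Expand the Poisson probabilities of a column as power series in $x$. Summed over all count vectors, the absolute values of the terms of degree $l$ total $(2\|x\|_1)^l/l!$. Every atom has $\|x\|_1=O(\eta)$. So the count laws of one column differ by $O(\eta^{2J+1})$ from the unmatched moments, and by $O(\eta^{2J})$ from moving $\rho_{J+1}$.

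Take $\eta=c'd^{-1/(2J)}$, with $c'$ small depending on $J$. The total variation over all columns is then at most $1/12$, and the total mass is at most $2d$.

**The off mode.** With probability at least $1-e^{-d/18}\ge11/12$, the number $N$ of columns equal to $x^0$ is at least $d/6$. Set $\beta=-a/(N\eta^2)$ on these columns and $\beta=0$ on the other private symbols. This verifies condition 2.

**The on mode.** Set $q(*)=-1/a$ and $q(z)=2\omega_z/a$ for the other cells. The private columns cancel, and the ports give $\delta_+-\delta_-$.

An atom of $\alpha_j$ has $\sum_z\omega_z^2x_z=O(\eta^{4-2j})$. So this quantity has mean $O(\eta^2)$ per column. By Markov's inequality, its sum over the columns is $O(a)$ with probability at least $11/12$. The energy is then $O(1/a)$, which gives $g=c_Jd^{1-1/J}$.

Conditioning each prior on its good event leaves the total variation at most $1/4$. ∎

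### B.3 Parities

Let $a=r/100$. Under *off*, set $\lambda(z,\pm)=a2^{-r-1}$. Under *on*, draw a uniform nonconstant character $\chi$ of $\mathbb F_2^r$, and put intensity $a2^{-r}$ on each pair $(z,\chi(z))$. Condition 2 is immediate, and $q=2\chi/a$ verifies condition 1 with energy $4/a$.

In both modes the sampled cells are uniform, and they number at most $r/2$ except with probability $1/50$. They are then linearly independent except with probability $2^{-r/2}$. On independent points, a uniform character takes independent uniform values. Excluding the constant character costs $2^{-r}$. These three terms sum to less than $1/4$. ∎

## Appendix C: Proof of Lemma 5.5

Draw a uniform sign $\sigma$, shared by all steps. Put $\varphi=\sqrt{CnKg/L}$.

### C.1 One Step

Take $K$ paths of $L$ edges from a node $\mathsf s$ to a node $\mathsf t$, disjoint except at their ends. Set $\tau_{\mathsf s}=\sigma$ and $\tau_{\mathsf t}=1$. Give the other nodes independent uniform signs $\tau_v$. Each node $v$ has two symbols $v^\pm$.

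Each edge $(v,v')$, oriented toward $\mathsf t$, carries two copies of the switch, indexed by $i=\pm1$. The copies have their own cells and private symbols, and are drawn independently given their modes. Copy $i$ is *on* exactly when $i=\tau_v\tau_{v'}$. Its port $\pm$ is replaced by the mixture $\frac12(\delta_{v^\pm}+\delta_{v'^{\mp i}})$.

Add three symbols $\varnothing,y^+,y^-$ and five fixed cells. Define a measure $\Lambda$ on triples (cell, symbol, $u$), with $u\in\{0,1\}$, as follows.

| Cell | $u=0$ | $u=1$ |
|---|---|---|
| $z_0$ | $4n\,\delta_\varnothing$ | $0$ |
| $z_1$ | $\varphi(\delta_{\mathsf s^-}+M\delta_{y^{-\sigma}})$ | $\frac32\varphi(\delta_{\mathsf s^+}+M\delta_{y^\sigma})$ |
| $z_2$ | $\varphi(\delta_{\mathsf s^+}+\delta_{\mathsf s^-}+M\delta_{y^+}+M\delta_{y^-})$ | $0$ |
| $z_3^\pm$ | $\varphi(\delta_{\mathsf t^\pm}+M\delta_{y^\pm})$ | $0$ |
| switch cell $z$ | $\lambda(z,\cdot)$ | $0$ |

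The mass outside $z_0$ is at most $13M\varphi+2KLm_0\le n/H$. Hence the total mass satisfies $4n\le|\Lambda|\le5n$.

### C.2 The POMDP

Construct $\Lambda_1,\dots,\Lambda_H$ independently given $\sigma$. In an episode, let the triples $(\zeta_h,X_h,U_h)\sim\Lambda_h/|\Lambda_h|$ be independent, and set $\zeta_{H+1}=z_0$.

Define the label $w(y^\pm)=\bot$, and $w(x)=x$ for all other symbols. The states and observations are
$$S_h=(X_h,U_h,\zeta_{h+1}),\qquad O_h=(h,w(X_h),\zeta_{h+1}),\qquad O_0=(0,\varnothing,\zeta_1).$$
This is a POMDP whose transitions ignore the action. The variable $Z_h=O_{h-1}$ reveals $\zeta_h$.

The actions are $0$ and $1$, and $\pi^b(1\mid S_h)=1/(2+U_h)$. At $y^+$ and $y^-$, action 1 pays $1$ and $0$ respectively, and action 0 pays $1/2$. All other rewards are zero. Let $\Pi=\{\pi^0,\pi^1\}$ consist of the two constant policies. Only $z_1$ unbalances $y^+$ and $y^-$, so
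$$\sigma\big(J(\pi^1)-J(\pi^0)\big)=\sum_h\frac{M\varphi}{4|\Lambda_h|}\ge\frac{HM\varphi}{20n}.\tag{C.1}$$

For $o=(h,w,\zeta)$, define $\nu(a,o)=e_{a,\zeta}$. Define $\phi(a,o)=e_{a,w}$ if $w\ne\varnothing$, and $\phi(a,o)=\kappa_he_{a,\varnothing}$ otherwise. Here $\kappa_0=1$, and $\kappa_h=(2H-h)/(4H)$ for $h\ge1$. Take $\mathbb B=\mathbb B_M$.

There are at most $2KL(1+d_2)+4$ labels and $2KLd_1+5$ cells, which gives the stated dimensions. Because the steps are independent, every conditional residual is a function of $(A_h,\zeta_h)$. So completeness holds.

### C.3 Weight Bridges

Define $q^\circ$ to be $0,\ 1,\ -\frac12,\ \pm\frac\sigma2$ on $z_0,\ z_1,\ z_2,\ z_3^\pm$. Set it to zero on the *off* copies. On the *on* copy of edge $(v,v')$, set it to $\sigma\tau_v\varphi q/K$, with $q$ from Definition 5.3.

Write $[v]=\delta_{v^+}-\delta_{v^-}$. In the sum $\sum_zq^\circ(z)\Lambda(z,\cdot,0)$, the fixed cells together and the edge $(v,v')$ contribute, respectively,
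$$-\frac\varphi2\big([\mathsf s]-\sigma[\mathsf t]\big)\qquad\text{and}\qquad\frac{\sigma\varphi}{2K}\big(\tau_v[v]-\tau_{v'}[v']\big).$$
The edge terms telescope along the $K$ paths and cancel the first term. Since $u=1$ occurs only in $z_1$, we conclude that $\mathbb E[q^\circ(\zeta_h)\mid S_h,A_h]=U_h$.

We have $\mu_h^\pi=1$. The inverse behavior probabilities of actions 1 and 0 are $2+U_h$ and $2-U_h/2$. So both policies have the weight bridges
$$q_h(1,\cdot)=2+q^\circ,\qquad q_h(0,\cdot)=2-q^\circ/2.$$
The energy bound gives $\mathbb E[(q^\circ)^2]\le1+L\varphi^2/(4nKg)=1+C/4$. Hence $\mathbb E[q_h^2]\le10+C/2\le C$.

### C.4 Value Bridges and Closure

Set $b^\circ(a,\bot)=1/2$ for both actions, and $b^\circ(1,v^\pm)=\pm\tau_vM/2$. On the private symbols of the *off* copy of edge $(v,v')$, set $b^\circ(1,\cdot)=\tau_vM\beta/2$. Set all other values to zero. We claim that
$$\mathbb E[b^\circ(A_h,w(X_h))-R_h\mid A_h,\zeta_h]=0.\tag{C.2}$$
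For action 0 the difference vanishes identically. For action 1 we check each kind of cell.

- In $z_0$ the difference vanishes.
- Given $A_h=1$, the symbol laws in $z_1$ and $z_2$ are invariant under flipping signs, and the difference is odd.
- In $z_3^\pm$, the contributions $\pm M/2$ and $M\cdot(\mp1/2)$ cancel.
- In copy $i$ of an edge, the mean of $b^\circ$ at port $\pm$ is $\pm M(\tau_v-i\tau_{v'})/4$. This is zero if the copy is *on*. It is $\pm\tau_vM/2$ if the copy is *off*, and then condition 2 applies.

Now take any $b'\in\mathbb B$, and let $\bar v=\mathbb E\sum_ab'(a,O_{h+1})$, with $\bar v=0$ at step $H$. Since $\kappa_0=1$, the sum has absolute value at most $\kappa_{h+1}M$ on the label $\varnothing$. The other labels have probability at most $1/(4H)$. Hence $|\bar v|\le\kappa_hM\le M/2$.

Define $b=\langle\phi,\theta\rangle$ by
$$\theta_{a,w}=\pi(a)\big(b^\circ(a,w)+\bar v\big)\quad(w\ne\varnothing),\qquad\theta_{a,\varnothing}=\pi(a)\bar v/\kappa_h.$$
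Then $b\in\mathbb B$. By (C.2) and the independence of the steps, $\ell_h^\pi(b,b')=0$. This proves closure, and backward induction gives realizability. Every instance in the support of the prior therefore satisfies Assumptions 3.1 and 4.1.

### C.5 The Sign Is Hidden

The dataset amounts to $H$ independent samples of size $n$, where sample $h$ consists of tuples $(\zeta_h,w(X_h),A_h,R_h)$. First suppose instead that sample $h$ has size $\mathrm{Poisson}(|\Lambda_h|)$. Different cells then give independent data, given $\Lambda_h$.

The law of the data in the fixed cells does not depend on $\sigma$. Only $z_1$ needs checking. Under action 1, the symbols $y^+$ and $y^-$ each have intensity $M\varphi/2$. Under action 0, they produce identical records.

Let $Q_\pm$ be the law of the data on an edge $(v,v')$ given $\tau_v\tau_{v'}=\pm1$. These data are a fixed randomized function of the counts of its two switches. So $\mathrm{TV}(Q_+,Q_-)\le1/2$.

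Given $\sigma$, the edge signs on a path are uniform subject to having product $\sigma$. The data on the path therefore have law
$$\bigotimes_{\text{edges}}\frac{Q_++Q_-}2\ +\ \sigma\bigotimes_{\text{edges}}\frac{Q_+-Q_-}2.$$
The two choices of $\sigma$ give laws within total variation $2^{-L}$. Over all paths and steps, the total variation is at most $HK2^{-L}\le1/4$. So every test of $\sigma$ errs with probability at least $3/8$.

By Chebyshev's inequality, all $H$ Poisson samples have size at least $n$, except with probability $H/(2n)\le1/8$. On that event we can assemble $n$ independent trajectories and run any learner. Hence every learner selects the wrong policy with probability at least $1/4$ under the prior. Combining this with (C.1) proves the lemma. ∎

## Appendix D: Proof of Theorem 4.4

Let $p=\lfloor d_\Pi\rfloor$ and $d=\lfloor d_G/2\rfloor-3\ge100$. We modify Appendix C, taking $M=1$, $\mathbb B=\mathbb B_1$ and $\sigma=1$.

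**Construction.** At each step, draw an independent uniform $\xi\in\{\pm1\}^p$. Replace $\delta_{y^\pm}$ everywhere by $p^{-1}\sum_j\delta_{y_j^{\pm\xi_j}}$. The symbol $y_j^\pm$ has the label and rewards of $y^\pm$. The observation also displays $j$, which the features ignore.

At each step, a policy in $\Pi$ chooses an arbitrary action for each $j$, and chooses action 0 on labels other than $\bot$. There are $2^p\le e^{d_\Pi}$ choices per step.

Keep the cells $z_0,z_1,z_2$. Replace all other cells by one array $\lambda$ satisfying condition 1 of Definition 5.3, with port $\pm$ mapped to $\frac12(\delta_{\mathsf s^\pm}+\delta_{y^\pm})$.

- If $p\le d$, use the *on* prior of Appendix B.1 with $\epsilon=(p/d)^{1/4}/10$. Then $g=p^{1/4}d^{3/4}/80$.
- If $p>d$, use two cells $z^\pm$ with $\lambda(z^\pm,\pm)=p/20$ and other entries zero. Then $g=p/40$.

In both cases $g\ge cD(d_\Pi)$. Put $\varphi=\sqrt{Cng}$. For large $c_0$, the mass outside $z_0$ is at most $n/H$, and $\varphi\ge32g$.

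**Bridges.** The weights $1$ and $-1/2$ on $z_1$ and $z_2$ leave $-\frac\varphi2([\mathsf s]+[y])$ at $u=0$. The weight $\varphi q$ on the array cancels this, with energy at most $\varphi^2/g$. So Appendix C.3 applies.

Let $\bar\pi(a\mid w)$ be the action probability of $\pi_h$ at label $w$, averaged over $j$. Put $B=(2p)^{-1}\sum_j\pi_h(1\mid j)\xi_j$. With $\bar v$ as in Appendix C.4, define $b$ at step $h$ by
$$b(a,w)=\bar\pi(a\mid w)\big(\bar v+\tfrac12\mathbf 1\{w=\bot\}\big)+aB\big(\mathbf 1\{w=\mathsf s^+\}-\mathbf 1\{w=\mathsf s^-\}\big).$$
As before, $b\in\mathbb B_1$. Under action 1, its mean residual is $\pm B$ at $\mathsf s^\pm$ and $\mp B$ under the mixture $\delta_{y^\pm}$. Under action 0, both means vanish. So the residual has mean zero in every cell, which gives closure and realizability. Completeness is unchanged.

**Loss.** The total intensities at the two ports differ by at most $16g\le\varphi/2$. So choosing action 1 instead of action 0 at context $j$ changes the value by an amount with sign $\xi_j$ and size at least $\varphi/(40pn)$.

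**Information.** Fix a step, and Poissonize its sample as in Appendix C.5. The other steps and the fixed cells carry no information about its $\xi$. Let $T_j$ be the total variation between the data laws given $\xi_j=1$ and $\xi_j=-1$.

If $p>d$, context $j$ appears in the array with probability at most $1/20$. So $T_j\le1/20$.

If $p\le d$, first omit the conditioning on $N_\pm$. The data law obtained by using the *off* prior instead does not depend on $\xi$. Using it as a reference measure, (B.1) and Pinsker's inequality give
$$\tfrac12\sum_jT_j^2\le\sum_jI(\xi_j;\text{data})\le I(\xi;\text{data})\le0.0145\,p.$$

In both cases, the expected fraction of wrongly guessed signs is at least $\frac12(1-p^{-1}\sum_jT_j)\ge0.41$. Restoring the conditioning and the fixed sample size lowers this by at most $1/8+1/(2n)$, which leaves at least $1/4$. Summing over contexts and steps gives
$$\mathfrak R_n\ge\frac{H\varphi}{160n}\ge cH\sqrt{C\,D(d_\Pi)/n}.\qquad∎$$
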